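\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}
\begin{center}
{\Large Sequential Detection of a Common Change of Unknown Strength\\ by Direction-Invariant Charts with Few Stored Vectors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
ABSTRACT
\end{center}
\begin{quote}
{\em The multivariate EWMA chart is direction-invariant and stores one vector. We determine how far its stationary average delay detection time (SADDT) can be improved by a direction-invariant recursion that stores a fixed number $m$ of vectors and any number of invariant scalars. The observations are independent $N$-dimensional normal vectors with known covariance and pre-change mean. We require $ARL_0\ge\sqrt N e^L$ with $L\to\infty$, and the signal strength lies between $\delta L^{-\rho}$ and a fixed $\delta$. Let $\rho_m=3(2^m-1)/2$. If $\rho<\rho_m$, an explicit chart attains the first-order minimax SADDT at all these strengths at once, in every dimension. If $\rho>\rho_m$ and $N\ge L^{4\rho/3}$, the best such recursion loses a factor $L^{(\rho/\rho_m-1)/2+o(1)}$ at its worst strength. The loss is caused by invariance: for each fixed $\rho$, a non-invariant chart that stores $N+O(\ln L)$ numbers is first-order optimal.}
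\end{quote}

\noindent{\bf Keywords:} Stationary average delay detection time; Direction invariance; EWMA procedure; Lower bound; Storage constraint.

\medskip
\noindent{\bf Mathematics Subject Classification:} Primary 62L10; Secondary 62C20

\section{Introduction}

Direction-invariant charts for a change in a multivariate mean are of two types. Charts of the first type update a single vector. They include the multivariate EWMA (MEWMA) chart of Lowry et al.\ (1992) and the recursive CUSUM charts of Crosier (1988) and Pignatiello and Runger (1990). Charts of the second type, such as the generalized likelihood ratio test (GLRT) chart, keep a window of observations.

Wu and Wu (2022) compared the two types by the stationary average delay detection time (SADDT) at a given in-control average run length $ARL_0$. For fixed dimension $N$ and post-change mean $\mu$, the GLRT chart has first-order delay $2\ln ARL_0/\|\mu\|^2$. The optimal MEWMA chart has $2.4554$ in place of $2$ at its reference strength, as in Srivastava and Wu (1993), and it does worse at other strengths. Wu and Wu nevertheless recommended it for its cheap recursion and its stable performance over a range of strengths. In their simulations, adaptive CUSUM and Shiryayev--Roberts (S-R) charts driven by the EWMA vector brought no overall gain. This raises the question of what the best chart with the same storage can do over a range of strengths.

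Several constructions with small storage are known. Lai (1995) used geometrically spaced windows. For fixed $N$, Nikiforov (2000) covered a range of strengths by parallel recursive chi-square charts at a prescribed loss of efficiency. Lorden and Pollak (2008) proposed to count registers rather than window length, and showed that three registers give second-order optimality for a scalar parameter. In high dimension, Chen et al.\ (2022) obtained delay bounds with storage of order $N^2\ln N$. Moen (2025) obtained nearly minimax rates with $O(\ln t)$ stored partial sums at time $t$. These papers do not give lower bounds on the delay that depend on the storage.

We give such a lower bound and a matching chart. Let $R$ be the ratio of the largest to the smallest strength of interest. Under the conditions of Section 2, with $R\to\infty$ and $N\ge R^{4/3}$, every direction-invariant chart with $m$ stored vectors has, for some $\mu$ in the range, a delay of at least
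\[
R^{\gamma_m}\,\frac{\sqrt N}{\|\mu\|^2},\qquad \gamma_m=\frac1{3(2^m-1)},
\]
up to powers of $\ln R$. The exponent is sharp. It decays exponentially in $m$, so that one more vector more than squares the range that can be monitored efficiently.

Section 2 defines the charts and the benchmark delay. Section 3 proves the lower bound, which covers all nonlinear, adaptive and time-varying recursions in the class. Section 4 designs the matching chart. Section 5 derives the critical range and shows that the barrier disappears if invariance is dropped. The proof of the benchmark is in the Appendix.

\section{Direction-Invariant Charts with $m$ Stored Vectors}

Let $X_1,X_2,\dots$ be independent, with $X_t$ following $N(\mu I_{[t>\nu]},\Sigma)$ in $\mathbb R^N$, where $\Sigma$ is known and nonsingular. We replace $X_t$ by $\Sigma^{-1/2}X_t$. Then $\Sigma=I_N$, and the signal strength $\|\mu\|$ is the Euclidean norm. Write $P_\nu$ for this law, $P_\infty$ for the law without change, and $S_{s,t}=X_{s+1}+\dots+X_t$. For a stopping time $\tau\ge1$ with $ARL_0=E_\infty\tau<\infty$, let
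\begin{equation}\label{saddt}
SADDT(\mu)=\frac1{ARL_0}\sum_{\nu=0}^\infty E_\nu(\tau-\nu)^+ .
\end{equation}
This is the long-run average delay when the chart is restarted after each false alarm; see Pollak and Tartakovsky (2009).

\medskip
\noindent{\bf \underline{$m$-vector chart}}: {\em The state consists of an $N\times m$ matrix $Y_t$ and a variable $V_t$ with values in any measurable space. Here $Y_0=0$, $V_0$ is independent of the data, and
\[
(Y_t,V_t)=\Phi_t(Y_{t-1},V_{t-1},X_t).
\]
The measurable maps $\Phi_t$ are direction-invariant: if $\Phi_t(y,v,x)=(y',v')$, then $\Phi_t(Oy,v,Ox)=(Oy',v')$ for every orthogonal matrix $O$. The alarm time $\tau$ is a stopping time for $\{V_t\}$.}

\medskip
The variable $V_t$ may hold a clock, random numbers and every inner product that the chart has ever computed. All the direction-invariant charts in Wu and Wu (2022) have this form.
\begin{itemize}
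\item The MEWMA chart has $m=1$ and $Y_t=(1-\beta)Y_{t-1}+\beta X_t$. So do the adaptive CUSUM and S-R charts, whose scalar statistics are updated through $Y_{t-1}^T(X_t-Y_{t-1}/2)$.
\item The recursive CUSUM chart has $m=1$, with $Y_t$ the sum since the last reset.
\item The moving average, windowed CUSUM and GLRT charts have $m$ equal to the window length.
\end{itemize}

Throughout, $m\ge1$ and $\delta>0$ are fixed and $L\to\infty$. The dimension $N\ge1$ and the ratio $R\ge1$ may depend on $L$. The standing conditions are
\begin{equation}\label{cond}
\sqrt N e^{L}\le ARL_0<\infty,\qquad \mu\in\mathcal M=\{\mu:\ \delta/R\le\|\mu\|\le\delta\},\qquad \ln R=o(L).
\end{equation}
When $\ln N=o(L)$, $L$ is asymptotic to the logarithm of the required $ARL_0$. The letters $c$ and $C$ denote positive constants that depend only on $m$ and $\delta$ and may change from line to line.

Let $q>0$ solve $q-N\ln(1+q/N)=2L$, and define
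\[
T(\mu)=\frac{q}{\|\mu\|^2},\qquad D(\mu)=\frac{\sqrt N}{\|\mu\|^2}.
\]
The inequalities $x-\ln(1+x)\le\min(x,x^2/2)$ and $1+x+x^2/2\le e^x$ for $x\ge0$ give
\begin{equation}\label{q}
\max(2L,2\sqrt{NL})\le q\le 2L+2\sqrt{NL}.
\end{equation}
For fixed $N$, $T(\mu)\sim2L/\|\mu\|^2$ is the delay of the GLRT chart. In general $T(\mu)\ge2\sqrt L\,D(\mu)$, with asymptotic equality when $L=o(N)$. The following lemma, proved by a standard change of measure, shows that $T(\mu)$ is a benchmark in every dimension.

\begin{lemma}\label{bench}
Under \eqref{cond}, uniformly over all stopping times and all $r\in[\delta/R,\delta]$,
\[
\sup_{\|\mu\|=r}SADDT(\mu)\ge(1-o(1))\,q/r^2 .
\]
\end{lemma}

We call a chart {\em first-order optimal} if $\sup_{\mu\in\mathcal M}SADDT(\mu)/T(\mu)\to1$.

\section{Lower Bound for SADDT}

\begin{theorem}\label{lower}
Assume \eqref{cond}, $R\to\infty$ and $N\ge R^{4/3}$. For all large $L$, every $m$-vector chart satisfies
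\[
\sup_{\mu\in\mathcal M}\frac{SADDT(\mu)}{D(\mu)}\ \ge\ \frac{R^{\gamma_m}}{(\ln R)^2}.
\]
\end{theorem}

The idea is as follows. Suppose that all delays are at most $KD(\mu)$. To notice the weakest signal, the chart must hold one direction nearly fixed over long periods that fill a fraction $1/K$ of the time. A much stronger signal that arrives in such a period must be noticed within about $K^2D(\mu)$ steps, and this needs a second direction. So two directions are held for a fraction $1/K^3$ of the time, then three for a fraction $1/K^7$, and so on until no direction is left. The proof uses two lemmas.

\medskip
We let the recursion continue after $\tau$. Let $\Pi_t$ be the orthogonal projection on the column space of $Y_t$. For $s\le t$, put
\[
M_{s,t}=\Pi_t\Pi_{t-1}\cdots\Pi_s,\qquad \ell_k(s,t)=-2\ln(\sigma_1\cdots\sigma_k),
\]
where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $M_{s,t}$. A small value of $\ell_k(s,t)$ means that $k$ directions are retained from time $s$ to time $t$. We have $\ell_0=0$, $\ell_k\ge0$ and $\ell_{m+1}=\infty$. The product $\sigma_1\cdots\sigma_k$ is the largest factor by which a matrix multiplies $k$-dimensional volumes, and $M_{s,u}=M_{t,u}M_{s,t}$. Hence
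\begin{equation}\label{super}
\ell_k(s,u)\ge\ell_k(s,t)+\ell_k(t,u),\qquad s\le t\le u.
\end{equation}
For a given $\nu$, the part of $S_{\nu,t}$ that the chart retains is defined by
\[
a_\nu=0,\qquad a_t=\Pi_t(a_{t-1}+X_t)=\sum_{r=\nu+1}^tM_{r,t}X_r .
\]

Let $\mathcal G_t$ be generated by $V_0,\dots,V_t$ and the Gram matrices of $(Y_{s-1},X_s,Y_s)$ for $s\le t$. These variables do not change when one orthogonal matrix is applied to all the data, and $\tau$ is a stopping time for $\{\mathcal G_t\}$. Since $\Pi_s=Y_s(Y_s^TY_s)^+Y_s^T$, the variable $\ell_k(s,t)$ is $\mathcal G_t$-measurable. For the same reason, $a_t$ is $Y_t$ times a $\mathcal G_t$-measurable vector.

The first lemma says that the chart cannot notice the change while $a_t$ is small.

\begin{lemma}\label{info}
Let $N\to\infty$, $0<\|\mu\|\le\delta$, $D=D(\mu)$, and let $h=o(\sqrt N D)$ be a positive integer. Put
\[
F=\Big\{\sum_{t=\nu}^{\nu+h-1}\|a_t\|^2\le ND^2/200\Big\}.
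\]
Then for large $N$, for every $m$-vector chart and every $\nu$,
\[
P_\infty(F\mid\mathcal G_\nu)\le P_\infty(\tau\le\nu+h\mid\mathcal G_\nu)+P_\nu(\tau>\nu+h\mid\mathcal G_\nu)+0.1 .
\]
\end{lemma}

\noindent{\em Proof.} Put $g=\|\mu\|^2/(N-m)$. If $u$ is uniform on a centered sphere in a subspace of dimension at least $N-m$, then comparison of its moments with normal moments gives
\begin{equation}\label{sphere}
Ee^{\mu^Tu}\le e^{g\|u\|^2/2}.
\end{equation}
Let $\mathcal H_t=\sigma(\mathcal G_t,Y_t)$ and $\Gamma_t=\sum_{r=\nu+1}^t(2a_{r-1}^TX_r+\|X_r\|^2)$. Note that $\Gamma_t$ is $\mathcal G_t$-measurable. We claim that
\begin{equation}\label{ind}
E_\infty[e^{\mu^TS_{\nu,t}}\mid\mathcal H_t]\le\exp\Big\{\mu^Ta_t+\frac g2(\Gamma_t-\|a_t\|^2)\Big\}.
\end{equation}
This is trivial at $t=\nu$. Assume it at $t-1$ and put $y=a_{t-1}+X_t$. Since $X_t$ is independent of the past,
\[
E_\infty[e^{\mu^TS_{\nu,t}}\mid\mathcal H_{t-1},X_t]\le\exp\Big\{\mu^Ty+\frac g2(\Gamma_{t-1}-\|a_{t-1}\|^2)\Big\}.
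\]
We now condition on $\mathcal H_t\subset\sigma(\mathcal H_{t-1},X_t)$. The vector $y-a_t=(I_N-\Pi_t)y$ has $\mathcal G_t$-measurable squared length $\|y\|^2-\|a_t\|^2$. Applying $O$ to all the data preserves $P_\infty$ and the generators of $\mathcal G_t$, and it maps $(Y_t,y)$ to $(OY_t,Oy)$. So given $\mathcal H_t$, the vector $y-a_t$ is uniform on a sphere in the null space of $\Pi_t$. Now \eqref{sphere} gives \eqref{ind}, because $\Gamma_t-\Gamma_{t-1}=\|y\|^2-\|a_{t-1}\|^2$.

Given $\mathcal G_t$, the vector $a_t$ is uniform on a sphere in $\mathbb R^N$. By \eqref{sphere} and \eqref{ind}, the likelihood ratio $\Lambda_t$ of $P_\nu$ to $P_\infty$ on $\mathcal G_t$ satisfies
\begin{equation}\label{lr}
\Lambda_t^2\le\exp\{g\Gamma_t-g(t-\nu)(N-m)\}.
\end{equation}
For a standard normal vector $X$, a fixed vector $a$ and $g\le1/4$,
\[
Ee^{2ga^TX+g(\|X\|^2-N+m)}=\frac{e^{-g(N-m)+2g^2\|a\|^2/(1-2g)}}{(1-2g)^{N/2}}\le e^{4g^2\|a\|^2+2Ng^2+mg}.
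\]
Let $\xi$ be the smaller of $\nu+h$ and the first $t$ with $\sum_{s=\nu}^t\|a_s\|^2>ND^2/200$. By the last display, \eqref{lr} and optional stopping,
\[
E_\infty[\Lambda_\xi^2\mid\mathcal G_\nu]\le\exp\{g^2ND^2/50+hg(2Ng+m)\}=e^{0.02+o(1)}\le1.04,
\]
since $g\sim1/(\sqrt ND)$ and $Ng$ is bounded. Thus, given $\mathcal G_\nu$, the total variation distance between $P_\nu$ and $P_\infty$ on $\mathcal G_\xi$ is at most $\sqrt{0.04}/2=0.1$. As $F=\{\xi=\nu+h\}$, we may apply this to the event $F\cap\{\tau>\nu+h\}$, and the lemma follows. \qed

\medskip
Next put $X_r^\perp=X_r-\Pi_{r-1}X_r$ and $x_{s,t}=\sum_{r=s+1}^tM_{r,t}X_r^\perp$. The difference $z_t=a_t-x_{\nu,t}$ satisfies $z_t=\Pi_t(z_{t-1}+\Pi_{t-1}X_t)$. Since $\Pi_t$ is a contraction and $\Pi_{t-1}$ has rank at most $m$,
\begin{equation}\label{z}
E_\infty[\|z_t\|^2\mid\mathcal G_\nu]\le m(t-\nu).
\end{equation}
The second lemma says that, while $k$ directions are held nearly fixed, $x_{\nu,t}$ can be large only if one more direction is retained.

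\begin{lemma}\label{geom}
Let $0\le k\le m$ and $\lambda>0$. Let $W_t$ be the largest $w\in\{1,\dots,t-\nu\}$ with $\ell_{k+1}(t-w,t)\le\lambda$, or $0$ if there is none. Suppose that $\ell_k(\nu,\nu+h)\le\epsilon\le1$ and that $\|X_r\|^2\le2N$ for $\nu<r\le\nu+h$. Then
\[
\|x_{\nu,t}\|^2\le2N\{(\epsilon+6e^{-\lambda})h+2W_t+2\},\qquad \nu\le t\le\nu+h .
\]
\end{lemma}

\noindent{\em Proof.} Consider the orthogonal map that fixes the span of $(Y_{r-1},X_r)$ and negates its complement. It does not change the arguments of $\Phi_r$, so it fixes $Y_r$. Hence the columns of $Y_r$ lie in that span. With $e_r=X_r^\perp/\|X_r^\perp\|$, or $e_r=0$ if $X_r^\perp=0$, this gives $\Pi_r=\Pi_r(\Pi_{r-1}+e_re_r^T)\Pi_r$. By iteration,
\[
\Pi_t=M_{s,t}M_{s,t}^T+\sum_{r=s+1}^tM_{r,t}e_re_r^TM_{r,t}^T .
\]
For a unit vector $u$ and $\nu\le s\le t\le\nu+h$, the Cauchy--Schwarz inequality therefore yields
\begin{equation}\label{cs}
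(u^Tx_{s,t})^2\le2N(t-s)(1-\|M_{s,t}^Tu\|^2).
\end{equation}
In particular $\|x_{s,t}\|^2\le2N(t-s)$, which settles the case $W_t=t-\nu$.

Otherwise put $s=t-W_t-1\ge\nu$, so that $\ell_{k+1}(s,t)>\lambda$. Let $u_1,\dots,u_k$ be the leading right singular vectors of $M_{\nu,t}$, and let $\mathcal U$ be the span of their images. By \eqref{super}, the product of the $k$ leading singular values is at least $e^{-\epsilon/2}$, and hence so is each of them. Thus $\|M_{\nu,t}^Tu\|^2\ge1-\epsilon$ for every unit vector $u\in\mathcal U$. By \eqref{cs}, the projection of $x_{\nu,t}$ on $\mathcal U$ has squared length at most $2N\epsilon h$.

The vectors $M_{\nu,s}u_1,\dots,M_{\nu,s}u_k,x_{\nu,s}$ span a parallelepiped of volume at most $\|x_{\nu,s}\|$. Its image under $M_{s,t}$ has volume at most $e^{-\lambda/2}\|x_{\nu,s}\|$ and at least $e^{-\epsilon/2}\,{\rm dist}(M_{s,t}x_{\nu,s},\mathcal U)$. Since $x_{\nu,t}=M_{s,t}x_{\nu,s}+x_{s,t}$, we obtain
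\[
{\rm dist}^2(x_{\nu,t},\mathcal U)\le2e^{\epsilon-\lambda}\cdot2Nh+2\cdot2N(W_t+1).
\]
Adding the two bounds proves the lemma. \qed

\medskip
\noindent{\em Proof of Theorem \ref{lower}.} Put $K=R^{\gamma_m}$, $\theta=(\ln R)^{-2}$ and $\lambda=2\ln R$. Suppose that
\begin{equation}\label{contra}
SADDT(\mu)\le\theta KD(\mu)\quad\text{for all }\mu\in\mathcal M .
\end{equation}
All estimates below are uniform over charts. Define
\[
K_k=K^{2^k},\qquad p_k=K/K_k,\qquad D_0=R^2\sqrt N/\delta^2,\qquad D_k=D_{k-1}/K_k^3 .
\]
Then $p_{k+1}=p_k^2/K$ and $K_m\le R^{2/3}\le\sqrt N$. Also $(K_1\cdots K_m)^3=R^2$, so each of $D_0,\dots,D_m$ equals $D(\mu)$ for some $\mu\in\mathcal M$.

Write $A=ARL_0$. For a sequence of events $B_0,B_1,\dots$, define
\[
P^*(B_\nu)=\frac1A\sum_{\nu\ge0}P_\infty(B_\nu,\ \tau>\nu).
\]
This is a probability law for the pair formed by $\nu$ and the sample path. Given $\nu$ and $\mathcal G_\nu$, it agrees with $P_\infty(\cdot\mid\mathcal G_\nu)$. Shifting a sum over $\nu<\tau$ by $j$ terms shows that
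\begin{equation}\label{shift}
|P^*(B_{\nu+j})-P^*(B_\nu)|\le j/A .
\end{equation}
All lengths $j$ used below are at most $\sqrt NR^C$. By \eqref{cond}, $j/A$ is then smaller than any fixed negative power of $R$.

Let $f_k(w)=P^*(\ell_k(\nu,\nu+w)\le\lambda)$. For $1\le k\le m$, consider the statement
\[
(H_k):\qquad wf_k(w)\ge p_kD_{k-1}\quad\text{for some positive integer }w\le D_{k-1}.
\]
Let $(H_0)$ be vacuous. We show that $(H_k)$ implies $(H_{k+1})$ if $k<m$, and that $(H_m)$ is impossible.

Assume $(H_k)$. Put $p=f_k(w)$ if $k\ge1$ and $p=1$ if $k=0$, so that $p\ge p_k$. Choose $\mu\in\mathcal M$ with $D(\mu)=D=D_k$, and let $h=\lceil100\theta KD/p\rceil$. For large $L$,
\[
D\le h\le101\theta KD/p\le101\theta K_kD .
\]
Since $K_k\le R^{2/3}\le\sqrt N\le\delta^2D$, it follows that
\begin{equation}\label{small}
h=o(\sqrt ND),\qquad h=o(D^2),\qquad e^{-\lambda}h^2=o(D^2).
\end{equation}

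\smallskip
\noindent{\em Step 1: the chart often holds $k$ directions nearly fixed.} If $k\ge1$, let $n=\lfloor w/h\rfloor$ and $\epsilon=10\lambda/n$. From $pw\ge p_kK_k^3D$ we get $n\ge K_k^2/(102\theta)$. Hence $np\to\infty$ and $\epsilon h^2\le C\lambda\theta^3D^2=o(D^2)$. In particular $\epsilon\to0$. If $k=0$, let $\epsilon=0$. Define
\[
G_s=\{\ell_k(s,s+h)\le\epsilon\},\qquad \pi_s=P_\infty(G_s\mid\mathcal G_s).
\]
We claim that
\begin{equation}\label{pred}
P^*(\pi_\nu\ge1/2)\ge p/4 .
\end{equation}
This is trivial for $k=0$. For $k\ge1$, \eqref{super} shows that on $\{\ell_k(\nu,\nu+w)\le\lambda\}$ at least $0.9n$ of the events $G_{\nu+ih}$, $0\le i<n$, occur. The variables $I_{G_{\nu+ih}}-\pi_{\nu+ih}$ are martingale differences with variance at most $1/4$. Their sum therefore exceeds $0.1n$ with probability at most $25/n\le p/2$. So with $P^*$-probability at least $p/2$ we have $\sum_{i<n}\pi_{\nu+ih}\ge0.8n$. In that case at least $0.6n$ of the terms are at least $1/2$. Averaging over $i$ and using \eqref{shift} gives $P^*(\pi_\nu\ge1/2)\ge0.3p-w/A$, which proves \eqref{pred}.

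\smallskip
\noindent{\em Step 2: it must then retain one more direction.} By \eqref{saddt} and \eqref{contra}, the $P^*$-mean of $P_\nu(\tau>\nu+h\mid\mathcal G_\nu)$ is at most $SADDT(\mu)/h\le p/100$. The $P^*$-mean of $P_\infty(\tau\le\nu+h\mid\mathcal G_\nu)$ is at most $h/A$. By Markov's inequality and \eqref{pred}, with $P^*$-probability at least $p/8$ both conditional probabilities are at most $0.1$ and $\pi_\nu\ge1/2$. On this event, Lemma \ref{info} gives
\[
P_\infty(G_\nu\setminus F\mid\mathcal G_\nu)\ge0.2 .
\]

We discard two events of conditional probability $o(1)$. The first is that $\|X_r\|^2>2N$ for some $\nu<r\le\nu+h$. Its probability is at most $he^{-cN}$, and $h\le N^C$. The second is that $\sum\|z_t\|^2>ND^2/800$, where sums over $t$ run from $\nu$ to $\nu+h-1$. Its probability is $o(1)$ by \eqref{z} and \eqref{small}. On the rest of $G_\nu\setminus F$, Lemma \ref{geom} and \eqref{small} give
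\[
\frac{ND^2}{800}\le\frac12\sum\|a_t\|^2-\sum\|z_t\|^2\le\sum\|x_{\nu,t}\|^2\le4N\sum W_t+o(ND^2).
\]
So $\sum W_t\ge D^2/4000$. Moreover $W_\nu=0$, and $W_t\le W_{t-1}+1$ by \eqref{super}. If $W_t$ ever exceeds $D$, it therefore takes all the values $1,\dots,\lfloor D\rfloor$. In either case we conclude that
\begin{equation}\label{W}
P^*\Big(\sum\min(W_t,\lfloor D\rfloor)\ge D^2/4000\Big)\ge p/80 .
\end{equation}
For $k=m$ this is impossible, because $\ell_{m+1}=\infty$ and so $W_t=0$ for all $t$.

\smallskip
\noindent{\em Step 3: choice of the next length.} Let $k<m$. By \eqref{super} and \eqref{shift}, we have $P^*(W_{\nu+j}\ge v)\le f_{k+1}(v)+h/A$ for $0\le j<h$ and $v\ge1$. Taking the mean of the sum in \eqref{W} gives
\[
\sum_{1\le v\le D}f_{k+1}(v)\ge\frac{cpD^2}{h}-\frac{Dh}A\ge\frac{c\,p_{k+1}D}{\theta}=c\,p_{k+1}D(\ln R)^2 .
\]
If $(H_{k+1})$ failed, the left side would be at most
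\[
\int_0^D\min(1,p_{k+1}D/v)\,dv=p_{k+1}D(1-\ln p_{k+1})\le Cp_{k+1}D\ln R .
\]
Hence $(H_{k+1})$ holds. By induction $(H_m)$ holds, which contradicts Step 2. So \eqref{contra} is false. \qed

\medskip
\noindent{\bf Remark.} By \eqref{saddt}, SADDT is a weighted average of the conditional delays $E_\nu[\tau-\nu\mid\tau>\nu]$. Theorem \ref{lower} therefore holds also for their supremum over $\nu$.

\section{Design of a Matching Chart}

\begin{theorem}\label{upper}
Assume $R\ge L$ and $\ln R=o(L)$. For every $N\ge1$ there is an $m$-vector chart with $O(\ln R)$ stored scalars that satisfies \eqref{cond} and, uniformly in $N$ and $\mu\in\mathcal M$,
\[
SADDT(\mu)\le(1+o(1))T(\mu)+CR^{\gamma_m}(\ln R)^{m+3}D(\mu).
\]
\end{theorem}

The chart screens the data with cheap tests, and it confirms a suspected change on fresh data. Screening followed by confirmation is a familiar device. The exponent $\gamma_m$ comes from the schedule of the tests. In this section and the next, a quantity is {\em negligible} if it is $o(R^{-j})$ for every fixed $j$, uniformly in $N$, $\nu$ and $\mu\in\mathcal M$.

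\subsection{Screening and confirmation}

A {\em probe} is a time interval $I=(s,s+|I|]$ on which one vector accumulates $S_{s,t}$. For a subinterval $J=(u,u+2h]$ of $I$, let
\[
Q(I,J)=\|S_{s,u+2h}\|^2-2\|S_{s,u+h}\|^2+\|S_{s,u}\|^2 .
\]
Put $\kappa=(\ln R)^3$. The test $(I,J)$ raises a {\em flag} at the end of $J$ if $Q(I,J)>\kappa\sqrt{N|I||J|}$.

\begin{lemma}\label{test}
Under $P_\infty$, the test raises a flag with negligible probability. Under $P_\nu$, it fails to raise a flag with negligible probability, provided that $u\ge\nu$, that at most $|J|$ post-change observations of $I$ precede $J$, and that
\begin{equation}\label{power}
|J|^3\ge(4\kappa D(\mu))^2|I| .
\end{equation}
\end{lemma}

\noindent{\em Proof.} A polynomial $Q$ of degree at most two in jointly normal variables satisfies
\[
P\big(|Q-EQ|>x\sqrt{{\rm Var}\,Q}\big)\le Ce^{-cx},\qquad x\ge0
\]
(Janson (1997, Theorem 6.7)). With $S_0=S_{s,u}$, $S_1=S_{u,u+h}$ and $S_2=S_{u+h,u+2h}$,
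\[
Q(I,J)=2S_0^T(S_2-S_1)+2S_1^TS_2+\|S_2\|^2-\|S_1\|^2 .
\]
Under $P_\infty$ this has mean zero and variance at most $CN|I||J|$, which gives the first claim. Under $P_\nu$ the means of $S_0,S_1,S_2$ are $j\mu,h\mu,h\mu$ for some $j\le2h$. Hence
\[
EQ=|J|^2\|\mu\|^2/2,\qquad {\rm Var}\,Q\le C(N|I||J|+|J|^3\|\mu\|^2).
\]
Condition \eqref{power} gives $\kappa\sqrt{N|I||J|}\le EQ/2$. Since $|I|\ge|J|$, it also gives $|J|\|\mu\|^2\ge4\kappa$. Thus ${\rm Var}\,Q\le C(EQ)^2/\kappa$, and the failure probability is at most $Ce^{-c\sqrt\kappa}$, which is negligible. \qed

\medskip
A {\em schedule} is a fixed nonempty list of at most $R^C$ tests inside $(0,\Delta]$, where $2\sqrt N\le\Delta\le\sqrt NR^C$. Put $\eta=(\ln R/L)^{1/3}$ and
\[
n_i=\lceil(1+\eta)^iq/\delta^2\rceil,\qquad 1\le i\le i^*,
\]
where $i^*$ is the least integer with $(1+\eta)^{i^*-1}\ge R^2$. By \eqref{q} and $R\ge L$, we have $i^*\le R^C$ and $n_{i^*}\le\sqrt NR^C$.

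\medskip
\noindent{\bf \underline{Two-stage procedure}}: {\em The chart runs in rounds, and each round starts the schedule afresh. If no flag is raised, the round ends after $\Delta$ steps. At the first flag, say at time $t$, all probes are dropped and one vector accumulates $S_{t,t+n}$. An alarm is made at the first time $t+n_i$ with
\[
\|S_{t,t+n_i}\|^2/n_i>N+q .
\]
If there is no such $i\le i^*$, the round ends at time $t+n_{i^*}$.}

\begin{lemma}\label{two}
Extend the schedule with period $\Delta$. Suppose that for each $\mu\in\mathcal M$ and $0\le\nu<\Delta$ there is a test that ends at a time $\nu+U_\nu$, with $0<U_\nu\le\Delta$, and fails to raise a flag with negligible $P_\nu$-probability. Then the two-stage procedure satisfies \eqref{cond}, and
\[
SADDT(\mu)\le(1+o(1))\Big\{T(\mu)+\frac1\Delta\sum_{\nu<\Delta}U_\nu\Big\}.
\]
\end{lemma}

\noindent{\em Proof.} Under $P_\infty$ the rounds are i.i.d. Let $\zeta$ be the length of the first round, and let $\alpha>0$ be the probability that it ends in an alarm. By Lemma \ref{test}, a round contains a flag with negligible probability, so $E_\infty\zeta\ge(1-o(1))\Delta$. The Chernoff bound $P(\chi_N^2>N+q)\le e^{-L}$ and $i^*\le R^C$ then give $\alpha\le e^{-L}$. By Wald's identity, $ARL_0=E_\infty\zeta/\alpha\ge\sqrt Ne^L$. Splitting the sum in \eqref{saddt} according to the round in progress at time $\nu$ gives, in the same way,
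\begin{equation}\label{round}
SADDT(\mu)=\frac1{E_\infty\zeta}\sum_{\nu\ge0}E_\nu[\tau-\nu;\ \zeta>\nu].
\end{equation}

Choose $i$ with $(1+\eta)T(\mu)\le n_i\le(1+\eta)^2T(\mu)+1$. If a flag is raised after the change, the statistic at step $n_i$ is chi-square with noncentrality at least $(1+\eta)q$. For noncentrality $b$, Birg\'e (2001, Lemma 8.1) gives
\[
P\big(\chi_N^2(b)\le N+b-2\sqrt{(N+2b)x}\big)\le e^{-x},\qquad x>0.
\]
By \eqref{q}, the confirmation fails to alarm within $n_i$ steps with probability at most $e^{-c\eta^2L}$. This is negligible, because $\ln R=o(L)$.

The hypothesis with $\nu=0$ now shows that a round which starts after the change ends in an alarm with probability at least $1/2$. Each round lasts at most $\Delta+n_{i^*}$ steps. So from any state after the change, the expected remaining time to alarm is at most $\sqrt NR^C$.

For $\nu<\Delta$, we have $\tau-\nu\le U_\nu+n_i$ unless a flag is raised by time $\nu$, the designated test fails, or the confirmation fails. This exceptional event has negligible probability, and it is determined by time $\nu+\Delta+n_{i^*}$. It therefore contributes $o(\sqrt N)$ to the expected delay. For $\nu\ge\Delta$, the event $\{\zeta>\nu\}$ requires a false flag, and it is possible for at most $n_{i^*}$ values of $\nu$. These terms also contribute $o(\sqrt N)$ to \eqref{round}. Since $\sqrt N=o(T(\mu))$, the lemma follows. \qed

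\subsection{Nested schedule}

\noindent{\em Proof of Theorem \ref{upper}.} Let $K$ now be the least power of two with $K\ge R^{\gamma_m}$, and let $K_d=K^{2^d}$. Let $w_-$ be the least power of two with $w_-\ge4\kappa\sqrt N/\delta^2$. Put
\[
w_+=(K_1\cdots K_m)^3w_-\ge R^2w_-,\qquad \mathcal W=\{w_-,2w_-,4w_-,\dots,w_+\},\qquad\Delta=2K_mw_+ .
\]
Then $|\mathcal W|\le C\ln R$. A dyadic interval of length $w$, a power of two, and index $j\ge0$ is $(jw,(j+1)w]$. Two dyadic intervals are nested or disjoint. We go through $w\in\mathcal W$ in decreasing order and select the probes by the following rule.

\begin{quote}
{\em A dyadic interval of length $w$ and index $j$ that lies in exactly $d$ longer probes is a probe if and only if $d<m$, $K_d$ divides $j$, and each of those $d$ probes has length at least $K_d^3w$.}
\end{quote}

The tests are all the pairs $(I,J)$ in which $I$ is a probe and $J\subset I$ is dyadic with $|J|\in\mathcal W$. This list has period $\Delta$, with at most $R^C$ tests per period. At most $m$ probes run at any time. For each running probe and each length in $\mathcal W$, the tests need two earlier values of the squared norm. So the two-stage procedure is an $m$-vector chart with $O(\ln R)$ scalars.

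We first bound the fraction of time covered by at least $d+1$ probes. Let $w_0>\dots>w_d$ be the lengths of the $d+1$ longest probes that cover a time point. The point lies in $\mathcal C_0\cap\dots\cap \mathcal C_d$, where $\mathcal C_i$ is the union of the dyadic intervals of length $w_i$ whose index is divisible by $K_i$. For $i\ge1$ we have $w_{i-1}\ge K_i^3w_i$. So $\mathcal C_i$ fills exactly a fraction $1/K_i$ of every dyadic interval of length $w_{i-1}$. The intersection therefore has density $1/(K_0\cdots K_d)=K/K_{d+1}$. Summing over the possible lengths, the fraction is at most
\begin{equation}\label{dens}
|\mathcal W|^{d+1}K/K_{d+1}.
\end{equation}

Fix $\mu\in\mathcal M$, and choose $v\in\mathcal W$ with $4\kappa D(\mu)\le v\le8\kappa D(\mu)$. For $0\le d\le m$, let $B_d$ be the first dyadic interval of length $K_dv$ whose left end is at least $\nu$. Call $B_d$ {\em successful} if one of the following holds:
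\begin{itemize}
\item[(a)] $B_d$ contains a probe $I$ with $|I|\ge v$;
\item[(b)] $B_d$ lies in a probe $I$ with $|I|\le K_d^3v$.
\end{itemize}
Lemma \ref{test} applies to the test $(I,I)$ in case (a) and to the test $(I,B_d)$ in case (b). If $B_d$ is successful, we may therefore take $U_\nu\le2K_dv\le\Delta$.

Suppose that $B_d$ is not successful, and let $I_0$ be its initial subinterval of length $v$. The index of $I_0$ is divisible by $K_d$, and $I_0$ is not a probe because (a) fails. Every probe that contains $I_0$ contains $B_d$, again because (a) fails. Each such probe has length greater than $K_d^3v$, because (b) fails. Let $d'$ be the number of these probes. If $d'\le d$ and $d'<m$, the rule would make $I_0$ a probe. Hence $B_d$ lies in at least $\min(d+1,m)$ probes.

For $d=m$ this is impossible. Indeed, the shortest of $m$ nested probes has length at most $w_+/(K_1\cdots K_{m-1})^3=K_m^3w_-\le K_m^3v$. So $B_m$ is always successful. For $d<m$ and $\nu$ uniform on $\{0,\dots,\Delta-1\}$, the interval $B_d$ is uniform among the dyadic intervals of its length, modulo $\Delta$. The probability that it is not successful is thus at most \eqref{dens}. Using the least successful $d$, we get
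\[
\frac1\Delta\sum_{\nu<\Delta}U_\nu\le2Kv+\sum_{d=0}^{m-1}2K_{d+1}v\cdot\frac{|\mathcal W|^{d+1}K}{K_{d+1}}\le CR^{\gamma_m}(\ln R)^{m+3}D(\mu).
\]
Lemma \ref{two} completes the proof. \qed

\section{Comparison of Multivariate Charts}

\subsection{Among direction-invariant charts}

Let $\mathcal E_m$ be the infimum of $\sup_{\mu\in\mathcal M}SADDT(\mu)/T(\mu)$ over all $m$-vector charts that satisfy \eqref{cond}.

\begin{cor}\label{main}
Let $R=L^\rho$ with $\rho\ge0$ fixed, and put $\rho_m=\frac32(2^m-1)$.
\begin{itemize}
\item[(i)] If $\rho<\rho_m$, then $\mathcal E_m\to1$, uniformly in $N$.
\item[(ii)] If $\rho\ge\rho_m$ and $N\ge L^{4\rho/3}$, then $\mathcal E_m=L^{(\rho/\rho_m-1)/2+o(1)}$.
\end{itemize}
\end{cor}

\noindent{\em Proof.} We have $R^{\gamma_m}=L^{\rho/(2\rho_m)}$. For (i), apply Theorem \ref{upper} to the range $L^{\max(\rho,1)}$, and note that $\max(\rho,1)<\rho_m$. The second term of the bound is $o(\sqrt LD(\mu))=o(T(\mu))$. Lemma \ref{bench} gives the reverse inequality. In (ii) we have $N\ge L^2$, so $T(\mu)\sim2\sqrt LD(\mu)$ by \eqref{q}. The claim then follows from Theorems \ref{lower} and \ref{upper}. \qed

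\medskip
The critical exponents for $m=1,2,3,4$ are $1.5$, $4.5$, $10.5$ and $22.5$. With the single vector of the MEWMA chart and $O(\ln L)$ scalars, one can thus remove its factor $2.4554/2$ and stay first-order optimal over any range $L^\rho$ with $\rho<3/2$, in every dimension. When $\rho>3/2$ and $N\ge L^{4\rho/3}$, no direction-invariant way of adapting, resetting or thresholding that vector stays within a constant factor of the benchmark. More generally, suppose that $N\ge L^{4\rho/3}$ and that $\rho>0$ is not a critical exponent. Then the least number of vectors that allows first-order optimality is
\[
\lceil\log_2(1+2\rho/3)\rceil .
\]

\subsection{With a non-invariant chart}

The hypotheses and the criterion are invariant under rotations, so one might expect the restriction to invariant charts to cost nothing. Under a storage limit this is false.

\begin{theorem}\label{noninv}
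Assume $R\ge L$ and $\ln R=o(L)$. For every $N\ge1$ there is a nonrandomized recursive chart that stores $N+O(\ln R)$ numbers, satisfies \eqref{cond} and has, uniformly in $N$ and $\mu\in\mathcal M$,
\[
SADDT(\mu)\le(1+o(1))T(\mu)+C(\ln R)^5D(\mu).
\]
In particular, it is first-order optimal when $R=L^\rho$ for any fixed $\rho\ge1$.
\end{theorem}

\noindent{\em Proof.} Let $n=\lceil3\log_2R\rceil$. Split the coordinates into $n$ groups, some possibly empty, of size at most $\lceil N/n\rceil$. For each length $w=2^iw_-$ with $0\le i<n$, keep one partial sum with $\lceil N/n\rceil$ entries. On $I=(jw,(j+1)w]$, it accumulates the coordinates of group $j\bmod n$ and performs the test $(I,I)$ with the same threshold as before. This schedule has period $\Delta=n2^nw_-$ and uses $N+O(n)$ numbers. The confirmation stage reuses the same storage.

The proof of Lemma \ref{test} holds for a group of coordinates, with $\mu$ replaced by its restriction to the group and $N$ unchanged. For some group, this restriction has squared norm at least $\|\mu\|^2/n$. Since $2^{n-1}\ge nR^2$ for large $R$, one of our lengths satisfies $4\kappa nD(\mu)\le w\le8\kappa nD(\mu)$. A complete post-change probe of this length on that group ends within $(n+1)w$ steps of the change. So Lemma \ref{two} applies with $U_\nu\le(n+1)w\le C(\ln R)^5D(\mu)$. \qed

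\section{Discussion and Conclusions}

We have found the critical range of signal strengths for direction-invariant charts with $m$ stored vectors in high dimension, and the exponent of the loss beyond that range. The doubly exponential growth of the range comes from the averaging in SADDT. A chart may respond slowly while its vectors are occupied, provided that they are rarely occupied.

The results are asymptotic. The logarithmic factors in Theorems \ref{upper} and \ref{noninv} are large, and we do not claim that these charts beat the MEWMA chart at moderate values such as $ARL_0=1000$. At $\rho=\rho_m$, our bounds determine $\mathcal E_m$ only up to a power of $\ln L$. We have not determined the critical range when $N<R^{4/3}$. The upper bounds concern SADDT only, and the critical range for worst-case delay may be smaller. Unknown covariance and serial dependence are not covered.

\section{Appendix: Proof of Lemma \ref{bench}}

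Fix $0<\varepsilon<1$. Put $h=\lfloor(1-\varepsilon)q/r^2\rfloor$, $y_0=(1-\varepsilon/2)q$ and $\alpha=P(\chi_N^2>N+y_0)$. The function $\psi(y)=\{y-N\ln(1+y/N)\}/2$ is convex, with $\psi(0)=0$ and $\psi(q)=L$. By Stirling's formula, the $\chi^2_N$ density at $N+y$ is at least $c\sqrt N(N+y)^{-1}e^{-\psi(y)}$. Integrating over $y_0\le y\le(1-\varepsilon/4)q$ and using \eqref{q}, we get
\[
\alpha\ge c\varepsilon\frac{q\sqrt N}{N+q}e^{-(1-\varepsilon/4)L}\ge c\varepsilon e^{-(1-\varepsilon/4)L}.
\]

Let $\bar P_\nu$ be the average of $P_\nu$ over $\mu$ uniform on the sphere of radius $r$. Its likelihood ratio to $P_\infty$ at time $\nu+h$ is an increasing function of $\chi=\|S_{\nu,\nu+h}\|^2/h$ with mean one. The ratio is therefore at most $1/\alpha$ on $\{\chi\le N+y_0\}$.

Under $\bar P_\nu$, the variable $\chi$ is independent of $\{\tau>\nu\}$. It has mean at most $N+(1-\varepsilon)q$ and variance at most $2N+4q=o(q^2)$. So $\bar P_\nu(\chi>N+y_0)=o(1)$, and
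\[
\bar P_\nu(\nu<\tau\le\nu+h)\le\alpha^{-1}P_\infty(\nu<\tau\le\nu+h)+o(1)P_\infty(\tau>\nu).
\]
Sum over $\nu$ and divide by $ARL_0$. The right side becomes at most $h/(\alpha ARL_0)+o(1)$. This tends to zero, because $h/ARL_0\le CLR^2e^{-L}$ and $\ln R=o(L)$. By \eqref{saddt}, the average of $SADDT(\mu)$ over the sphere is at least $(1-o(1))h$. Since $\varepsilon$ is arbitrary, the lemma follows. \qed

\section*{References}
\begin{description}
\item[{\rm Birg\'e, L. (2001).}] An alternative point of view on Lepski's method. In {\em State of the Art in Probability and Statistics}, IMS Lecture Notes--Monograph Series {\bf 36}, 113--133.
\item[{\rm Chen, Y., Wang, T., and Samworth, R. J. (2022).}] High-dimensional, multiscale online changepoint detection. {\em Journal of the Royal Statistical Society B} {\bf 84}, 234--266.
\item[{\rm Crosier, R. B. (1988).}] Multivariate generalizations of cumulative sum quality-control schemes. {\em Technometrics} {\bf 30}, 291--303.
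\item[{\rm Janson, S. (1997).}] {\em Gaussian Hilbert Spaces}. Cambridge University Press.
\item[{\rm Lai, T. L. (1995).}] Sequential changepoint detection in quality control and dynamical systems. {\em Journal of the Royal Statistical Society B} {\bf 57}, 613--658.
\item[{\rm Lorden, G. and Pollak, M. (2008).}] Sequential change-point detection procedures that are nearly optimal and computationally simple. {\em Sequential Analysis} {\bf 27}, 476--512.
\item[{\rm Lowry, C. A., Woodall, W. H., Champ, C. W., and Rigdon, S. E. (1992).}] A multivariate exponentially weighted moving average control chart. {\em Technometrics} {\bf 34}, 46--53.
\item[{\rm Moen, P. A. J. (2025).}] A grid-based methodology for fast online changepoint detection. arXiv:2504.09573.
\item[{\rm Nikiforov, I. V. (2000).}] A suboptimal quadratic change detection scheme. {\em IEEE Transactions on Information Theory} {\bf 46}, 2095--2107.
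\item[{\rm Pignatiello, J. J. and Runger, G. C. (1990).}] Comparisons of multivariate CUSUM charts. {\em Journal of Quality Technology} {\bf 22}, 173--186.
\item[{\rm Pollak, M. and Tartakovsky, A. G. (2009).}] Optimality properties of the Shiryaev--Roberts procedure. {\em Statistica Sinica} {\bf 19}, 1729--1739.
\item[{\rm Srivastava, M. S. and Wu, Y. (1993).}] Comparison of EWMA, CUSUM and Shiryayev--Roberts procedures for detecting a shift in the mean. {\em Annals of Statistics} {\bf 21}, 645--670.
\item[{\rm Wu, Y. and Wu, W. B. (2022).}] Sequential detection of common change in high-dimensional data stream. arXiv:2206.11727.
\end{description}

\end{document}
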